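# On margin-free penalties for generalized linear models with highly correlated design

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the design is highly correlated, the known penalties of $\ell_1$ type have to be tuned to the margin behavior of the risk. We ask whether one fixed penalty can serve all margins. We construct such a penalty for every design. It is a norm, and it gives the local Rademacher rate of the smallest $\ell_1$ ball containing the target, with no logarithmic loss. We also show that this is impossible with penalties that are monotone in the size of the coefficients, convex or not. In median regression with total variation, such a penalty has rate at best $n^{-1/4}$, instead of $n^{-1/3}$, as soon as it estimates the zero function at the parametric rate for every noise level.

## 1. Introduction

We examine whether a penalized M-estimator has to know the curvature of its risk. The question comes from van de Geer [15], who considers linear combinations $f_\theta=\sum_{k=1}^m\theta_k\psi_k$ of highly correlated base functions, and the penalty

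$$\lambda_n^{\frac2{2-s}}\,I(\theta)^{\frac{2(1-s)}{2-s}},\qquad I(\theta):=\sum_{k=1}^m|\theta_k|. \tag{1}$$

Here $s$ describes the correlations, and the power of $I(\theta)$ is meant to give adaptation to the $\ell_1$ norm of the target. She observes that $\lambda_n$ depends on the margin behavior, whereas for nearly orthogonal design it need not [16]. Is this dependence caused by the correlations, or by the form of the penalty?

We show that it is caused by the form of the penalty. For every design there is a norm, computed from the design alone, that works for all convex Lipschitz losses, all margins and all sizes of the target (Theorem 3.1). This norm may increase when a coefficient is moved towards zero, and that feature cannot be avoided. For total variation, the example of [15], all penalties without it lose a power of $n$, and we determine the exact trade-off (Theorem 4.1 and Proposition 4.1).

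There is a second reason to replace (1). The proof of Theorem 3.1 in [15] treats (1) as a convex function of $\theta$, although the exponent is less than one. We show that the theorem in fact fails for heavy-tailed errors (Proposition 4.2). With our penalty, the convexity argument proposed in [15] becomes valid.

Let us compare with other work. Improved bounds for the Lasso under correlated design are given in [17] and [7]. The best choices of the smoothing parameter in [17] depend on the noise level and on the norm or the sparsity of the target. For Lipschitz losses and random design, Chinot, Lecué and Lerasle [5, Theorem 1] obtain localized rates, with a smoothing parameter tied to the margin constant and to a radius determined by the target. Nonlinear functions of a norm adapt to the radius when the noise level is known [8, 13]. The sum of a smoothness norm and the empirical norm, as in [10], is convex, but its two weights are matched to one ratio of error to radius. Fixed margin-adaptive penalties are known for orthogonal or nearly orthogonal systems, at the price of logarithmic factors [14, 16]. Adaptation by data-dependent penalties [1, 9] is a different matter, and our lower bound does not exclude it.

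The closest lower bound is that of Zhang, Wainwright and Jordan [20]. They construct a design on which coordinate-separable penalties have a bad local minimum. Ours concerns global minima on a standard design and requires no separability. The idea of playing the behavior under pure noise against the bias at a signal appears, for convex penalties, in Bellec [2].

Our penalty is built from Peetre's $K$-functional, and Lemma 5.1 is a version of the $K$-divisibility theorem of Brudnyi and Krugljak [4]; see also Cwikel [6]. The $K$-functional has been used to describe targets for the Lasso [11] and to construct chainings [19]. To our knowledge, its use as a margin-free penalty is new.

We now fix the setting. The covariates $x_1,\dots,x_n$ are fixed and the responses $Y_1,\dots,Y_n$ are independent. A function is identified with its vector of values at the covariates, and $\langle f,g\rangle_n:=n^{-1}\sum_i f_ig_i$, with norm $\|\cdot\|_n$. Let $\mathcal H\ne\{0\}$ be the span of the $\psi_k$, let $\Theta\subset\mathbf R^m$ be convex, and put $\mathcal F:=\{f_\theta:\theta\in\Theta\}$. The loss is $\gamma_f(x,y)=\gamma(f(x),y)$. We write $P_n$ for the average over the sample and $P$ for its expectation. The target $f^*=f_{\theta^*}$, $\theta^*\in\Theta$, minimizes the risk, so that

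$$\mathcal E(f):=P(\gamma_f-\gamma_{f^*})\ge0,\qquad f\in\mathcal F.$$

The first two assumptions below are in force throughout. The other two are used only where they are mentioned.

**Assumption L.** For each $y$, the function $\gamma(\cdot,y)$ is convex and 1-Lipschitz on $\mathbf R$.

**Assumption A.** Each base function satisfies $\|\psi_k\|_\infty\le1$.

**Assumption B.** For some $A\ge1$, some $0<s<1$ and all $0<\epsilon\le1$, the set $\{\psi_k\}$ can be covered by at most $A\epsilon^{-(2/s-2)}$ balls of $\|\cdot\|_n$-radius $\epsilon$.

**Assumption M′** (with constants $M,\sigma>0$ and $\kappa\ge1$). For all $f\in\mathcal F$,
$$\mathcal E(f)\ge\big\|\,|f-f^*|\wedge M\,\big\|_n^\kappa/\sigma^2 .$$

Assumption M of [15] has $\kappa=2$ and concerns only those $f$ with $\|f-f^*\|_\infty\le M$, so in general it is weaker. It implies M′ when $\mathcal F$ is bounded, with $\sigma$ taken at the sup-norm diameter of $\mathcal F$. By convexity, M′ with $\kappa=2$ also follows from the usual pointwise condition

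$$\mathbf E\big[\gamma(f^*_i+v,Y_i)-\gamma(f^*_i,Y_i)\big]\ge v^2/\sigma^2,\qquad |v|\le M,\ 1\le i\le n. \tag{2}$$

In particular, the two assumptions coincide when $\mathcal F=\mathbf R^n$.

Section 2 introduces the norm and bounds the empirical process by it. Section 3 treats the estimator, and Section 4 contains the negative results. All proofs are in Section 5. Numerical constants have not been optimized.

## 2. Increments of the empirical process in terms of a single norm

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be a Rademacher sequence, and

$$\mathcal Z_{r,M}:=\sup\{\langle\varepsilon,f_\theta\rangle_n:\ \theta\in\mathbf R^m,\ \|f_\theta\|_n\le r,\ I(\theta)\le M\}.$$

A *majorant* is a continuous, concave, non-decreasing function $\phi$ on $[0,\infty)$, with $\phi(0)=0$ and $\phi(r)/r\to0$ as $r\to\infty$, such that $\mathbf E\mathcal Z_{r,1}\le\phi(r)$ for all $r$. The function $\phi_0(r):=\mathbf E\mathcal Z_{r,1}$ is itself a majorant. It depends only on the design. Under Assumption B one may also take

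$$\phi(r)=\lambda_0r^s,\qquad\lambda_0=C_0/\sqrt n, \tag{3}$$

where $C_0\ge1$ depends only on $A$ and $s$. This is inequality (4) of [15], applied to $\{\pm\psi_k\}$. It follows from Dudley's bound and the entropy bound for convex hulls [18, Theorem 2.6.9].

Fix a majorant. Let $\mu=-\phi''$ be the measure on $(0,\infty)$ for which $\mu((u,\infty))$ is the right derivative of $\phi$ at $u$. Then

$$\Phi(r,M):=\int\min(uM,r)\,\mu(du)$$

equals $M\phi(r/M)$ for $M>0$. Thus $\mathbf E\mathcal Z_{r,M}\le\Phi(r,M)$, with equality when $\phi=\phi_0$. For $f\in\mathcal H$, define

$$\mathcal K_u(f):=\min_{\theta\in\mathbf R^m}\{\|f-f_\theta\|_n+uI(\theta)\},\qquad \Omega(f):=\int\mathcal K_u(f)\,\mu(du). \tag{4}$$

In words, $\mathcal K_u(f)$ is the optimal value of a square-root Lasso with response $f$, and $\Omega$ mixes these values over all smoothing parameters. In case (3), $\mu(du)=\lambda_0s(1-s)u^{s-2}du$. Each $\mathcal K_u$ is a norm, and $\mathcal K_u(f_\theta)\le\min(uI(\theta),\|f_\theta\|_n)$. Hence $\Omega$ is a norm on $\mathcal H$, and

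$$\Omega(f_\theta)\le\Phi(\|f_\theta\|_n,I(\theta)). \tag{5}$$

Although $\Omega$ is smaller than the increment bound $\Phi$, it still controls the process. No restriction on the $\ell_1$ norm is needed.

**Theorem 2.1.** *Let $r>0$ and $t>0$. With probability at least $1-e^{-t}$, all $h\in\mathcal H$ with $\|h\|_n\le r$ satisfy*

$$(P-P_n)(\gamma_{f^*+h}-\gamma_{f^*})\le24\,\Omega(h)+\frac{(24+\sqrt{8t})\,r}{\sqrt n}.$$

**Remark.** A short sum can replace the integral. Since $\phi_0(r)\le r$, and $\phi_0$ is constant on $[1,\infty)$, its measure lives on $(0,1]$ and has mass at most one. Round each $u$ up to the grid $\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. This gives a majorant with $\phi_0\le\phi\le2\phi_0+1/n$, for which $\Omega$ has $O(\log n)$ terms. For quantile loss and $\Theta=\mathbf R^m$, the estimator below then solves a second-order cone program of polynomial size.

## 3. A non-asymptotic bound without knowledge of the margin

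Let $\hat f$ be any minimizer over $\mathcal F$ of the convex criterion

$$P_n\gamma_f+50\,\Omega(f). \tag{6}$$

To cover sparse targets as well, let $S$ be the support of $\theta^*$. Let $\Gamma$ be the smallest non-negative constant such that

$$I(\delta_S)\le\Gamma\|f_\delta\|_n\quad\text{whenever}\quad I(\delta_{S^c})\le3I(\delta_S),$$

and put $\Gamma=\infty$ if there is none. Thus $\Gamma^2$ is $|S|$ divided by the squared compatibility constant [17].

**Theorem 3.1.** *For $r>0$ and $t>0$, define*

$$R:=75\,\Phi\big(r,\ I(\theta^*)\wedge3\Gamma r\big)+\frac{(24+\sqrt{8t})\,r}{\sqrt n}.$$

*Suppose that*

$$\mathcal E(f)>R\quad\text{for all }f\in\mathcal F\text{ with }\|f-f^*\|_n=r\text{ and }\Omega(f-f^*)\le R. \tag{7}$$

*Then, with probability at least $1-e^{-t}$,*

$$\|\hat f-f^*\|_n<r\qquad\text{and}\qquad\mathcal E(\hat f)+\Omega(\hat f-f^*)\le R.$$

The margin enters only through (7). Suppose for instance that $\mathcal E(f)\ge\|f-f^*\|_n^2/\sigma^2$ on the set in (7), and take $\phi=\phi_0$. The theorem then applies to any $r$ with

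$$\frac{r^2}{\sigma^2}>75\,\mathbf E\mathcal Z_{r,\,I(\theta^*)\wedge3\Gamma r}+\frac{(24+\sqrt{8t})\,r}{\sqrt n}.$$

Up to constants, this is the local Rademacher bound for empirical risk minimization under the constraint $I(\theta)\le I(\theta^*)$, which only an oracle could impose. Since $\mathbf E\mathcal Z_{r,M}\le M\sqrt{2\log(2m)/n}$, it contains the sparse rate $\sigma^2\Gamma\sqrt{\log(2m)/n}$. Under Assumption B it contains the rate aimed at in [15]. One estimator therefore covers both regimes.

For the majorant (3), the truncated margin condition is enough.

**Corollary 3.1.** *Suppose Assumption B holds, and use (3). Let $I_*>0$, and suppose Assumption M′ holds with $M=200^{1/(1-s)}I_*$. Put*

$$r:=\big(100\cdot2^\kappa\sigma^2\lambda_0I_*^{1-s}\big)^{\frac1{\kappa-s}},\qquad t:=\tfrac18\big(25C_0(I_*/r)^{1-s}-24\big)_+^2 .$$

*If $I_*\ge I(\theta^*)\wedge3\Gamma r$, then with probability at least $1-e^{-t}$,*

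$$\|\hat f-f^*\|_n<r\qquad\text{and}\qquad\mathcal E(\hat f)+\Omega(\hat f-f^*)\le(r/2)^\kappa/\sigma^2.$$

Take $\kappa=2$, with $\sigma$ and $I_*$ of order one. Then $r\asymp n^{-1/(2(2-s))}$ and $t\asymp n^{(1-s)/(2-s)}$. These are the rate and confidence stated in [15, Corollary 3.1], with $\Omega$ replacing $I$ as the second norm controlled. The choice $I_*=3\Gamma r$ gives instead $r=400\sigma^2\lambda_0(3\Gamma)^{1-s}$. For least squares, rates of these two types are obtained in [17, Corollaries 4.1 and 4.2], with two different smoothing parameters that depend on the target. The criterion (6) involves none of $\sigma$, $\kappa$, $I(\theta^*)$ and $\Gamma$.

**Remark.** With $\Gamma$ set to $\infty$, the proofs of Theorems 2.1 and 3.1 use only that $I$ is a norm on $\mathbf R^m$. They therefore apply equally to Hilbert norms, group norms and the nuclear norm.

## 4. A lower bound for monotone penalties

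We specialize to median regression with total variation. Let $m=n$, $x_i=i$, $\psi_k(x)=1\{x\ge k\}$ and $\Theta=\mathbf R^n$. The coefficients of $f$ are $f_1$ and the jumps $f_i-f_{i-1}$. Assumption B holds with $s=1/2$ and $A=2$. Let $\gamma(u,y)=|y-u|-|y|$, and

$$Y_i=f_i^*+\tau\eta_i,$$

where $\tau>0$ and the $\eta_i$ are independent and uniform on $[-1,1]$. Write $\mathbf P_{\theta^*,\tau}$ for the distribution of the data. The left side of (2) equals $v^2/(2\tau)$ for $|v|\le\tau$, and $|v|-\tau/2$ otherwise. So (2) holds with

$$\sigma^2=2(\tau\vee M), \tag{8}$$

and an unknown margin amounts to an unknown $\tau$. In this section and its proofs, $c$ and $C$ denote positive universal constants.

**Corollary 4.1.** *For $n\ge C$ and all $\theta^*$ and $\tau$, the estimator (6) with majorant (3) satisfies, with probability at least $3/4$,*

$$\|\hat f-f^*\|_n\le C\left\{\Big(\frac{\tau^2I(\theta^*)}n\Big)^{1/3}+\frac{I(\theta^*)}{n^{1/3}}+\frac\tau{\sqrt n}\right\}. \tag{9}$$

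Call a non-random function $\mathrm{pen}:\mathbf R^n\to[0,\infty]$ with $\mathrm{pen}(0)=0$ *monotone* if

$$\mathrm{pen}(\theta')\le\mathrm{pen}(\theta)\quad\text{whenever each }\theta'_k\text{ lies between }0\text{ and }\theta_k .$$

Examples are (1), any other non-decreasing function of $I$, weighted $\ell_p$ penalties including $p=0$, the elastic net, SCAD, MCP, SLOPE and the group Lasso. The penalty may depend on $n$ in any way. Let $\tilde\theta$ be a measurable global minimizer of $P_n\gamma_{f_\theta}+\mathrm{pen}(\theta)$, and put $\tilde f:=f_{\tilde\theta}$.

**Theorem 4.1.** *Let $1\le K\le cn^{1/6}$. There is a $\theta^*$ with $I(\theta^*)\le1$ for which the following holds. If the penalty is monotone and*

$$\mathbf P_{0,\tau}\big(\|\tilde f\|_n\le K\tau/\sqrt n\big)\ge3/4\qquad\text{for all }0<\tau\le\sqrt n, \tag{10}$$

*then*

$$\mathbf P_{\theta^*,1}\big(\|\tilde f-f^*\|_n\ge cK^{-1/2}n^{-1/4}\big)\ge3/4 .$$

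For bounded $K$, this leaves the rate $n^{-1/4}$. Up to a logarithm, that is the rate the Lasso has without using the correlations at all. The theorem also shows that a monotone penalty can satisfy (9), with a factor $K\ge1$ in place of $C$, only if $K\ge cn^{1/18}$.

The ordinary Lasso attains the trade-off in Theorem 4.1. No other monotone penalty therefore improves on it by more than a constant.

**Proposition 4.1.** *Let $1\le K\le cn^{1/6}$ and $\mathrm{pen}(\theta)=I(\theta)/(K\sqrt n)$. For all $\theta^*$ and $\tau$, with probability at least $3/4$,*

$$\|\tilde f-f^*\|_n^2\le C\left\{\frac{K^2\tau^2}n+\frac{I(\theta^*)(\tau+I(\theta^*))}{K\sqrt n}\right\}.$$

Finally, the penalty (1) can fail even when the margin is known.

**Proposition 4.2.** *Let $\theta^*=(1,0,\dots,0)$ and $\tau=1$, and let the $\eta_i$ instead have density $(1+|y|)^{-3/2}/4$. Use the penalty (1) with $s=1/2$ and $\lambda_n=O(\sqrt{\log n/n})$. Then (2) holds with $\sigma^2=4(1+M)^{3/2}$, but*

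$$\mathbf P\big(\|\tilde f-f^*\|_n\ge\sqrt n/2\big)\to1 .$$

For large $n$, this example meets the hypotheses of Theorem 3.1 and Corollary 3.1 of [15], so those statements do not hold as given. By our Corollary 3.1, the estimator (6) has error $O(n^{-1/3})$ in the same example, with probability tending to one.

## 5. Proofs

### 5.1. Preliminaries

In the next two statements, $T$ is a non-empty subset of $\{h:\|h\|_n\le r\}$, and $p:T\to[0,\infty)$ is non-random.

**Theorem 5.1** (Concentration [3, Theorems 3.1 and 6.7]). *Let $X_1,\dots,X_n$ be independent. Suppose that $g_i(h,\cdot)$ takes its values in an interval of length $2|h_i|$ containing zero. Put $Z:=\sup_{h\in T}\{n^{-1}\sum_ig_i(h,X_i)-p(h)\}$. Then*

$$\operatorname{var}(Z)\le\frac{4r^2}n,\qquad\mathbf P(Z>\mathbf EZ+z)\le\exp\Big[-\frac{nz^2}{8r^2}\Big],\quad z>0.$$

Indeed, let $Z_i$ be the infimum of $Z$ over its $i$th argument. The cited results give the bounds $v$ and $\exp[-z^2/(2v)]$ whenever $\sum_i(Z-Z_i)^2\le v$. Evaluating at near-maximizers shows that $v=4r^2/n$ is admissible.

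**Theorem 5.2** (Contraction with an offset [12, Lemma 5]). *If $g_1,\dots,g_n$ are 1-Lipschitz functions on $\mathbf R$, then*

$$\mathbf E\sup_{h\in T}\Big\{\frac1n\sum_i\varepsilon_ig_i(h_i)-p(h)\Big\}\le\mathbf E\sup_{h\in T}\{\langle\varepsilon,h\rangle_n-p(h)\}.$$

The next lemma is the form of $K$-divisibility [4, 6] that we need. We include its proof.

**Lemma 5.1.** *Each $h\in\mathcal H$ is a finite sum $h=\sum_jf_{\delta_j}$ with*

$$\sum_j\|f_{\delta_j}\|_n\le3\|h\|_n,\qquad\sum_j\Phi\big(\|f_{\delta_j}\|_n,I(\delta_j)\big)\le6\,\Omega(h).$$

*Proof.* Assume $h\neq0$, and let $e(M):=\min\{\|h-f_\theta\|_n:I(\theta)\le M\}$. This function is continuous and non-increasing, and it vanishes for large $M$.

Put $M_0=0$ and write $e_j=e(M_j)$. As long as $e_{j-1}>0$, let $M_j$ be the smallest $M\ge2M_{j-1}$ with $e(M)\le e_{j-1}/2$. Since $M_1>0$, the construction stops at some $J$ with $e_J=0$. By continuity, for each $j$,

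$$M_j=2M_{j-1}\quad\text{or}\quad e_j=e_{j-1}/2. \tag{11}$$

Let $\theta^{(j)}$ attain $e(M_j)$, and put $\delta_j:=\theta^{(j)}-\theta^{(j-1)}$. Then $h=\sum_{j=1}^Jf_{\delta_j}$, and

$$I(\delta_j)\le\tfrac32M_j,\qquad\|f_{\delta_j}\|_n\le\tfrac32e_{j-1}.$$

Summing a geometric series gives the first assertion.

Now fix $u>0$. We have $\mathcal K_u(h)=uM+e(M)$ for some $M\in[0,M_J]$, say $M_{l-1}\le M\le M_l$. Then

$$\sum_{j<l}I(\delta_j)\le3M_{l-1}\le3M,\qquad\sum_{j>l}\|f_{\delta_j}\|_n\le3e_l\le3e(M).$$

By (11), either $I(\delta_l)\le3M$ or $\|f_{\delta_l}\|_n\le3e(M)$. Consequently

$$\sum_j\min\big(uI(\delta_j),\|f_{\delta_j}\|_n\big)\le6\,\mathcal K_u(h).$$

The $\delta_j$ do not depend on $u$, so we may integrate with respect to $\mu$. □

### 5.2. Proofs of the results in Section 2

We first treat all radii at once.

**Lemma 5.2.** *The variable $U:=\sup_{r>0}(\mathcal Z_{r,1}-2\phi(r))_+/r$ satisfies $\mathbf EU^2\le16/n$.*

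*Proof.* For $a>0$, put

$$z_a:=\sup\{\mathcal Z_{r,1}/r:\ r>0,\ \phi(r)/r\le a\}.$$

The ratio $\mathcal Z_{r,1}/r=\mathcal Z_{1,1/r}$ is non-increasing in $r$, so monotone convergence gives $\mathbf Ez_a\le a$. Moreover, $z_a$ is the supremum of $\langle\varepsilon,\cdot\rangle_n$ over a subset of the unit ball. By Theorem 5.1,

$$\mathbf E\int_0^\infty(z_a-2a)_+\,da\le\int_0^\infty\!\!\int_a^\infty e^{-nx^2/8}\,dx\,da=\frac4n .$$

Suppose that $y:=(\mathcal Z_{r,1}-2\phi(r))/r>0$ for some $r$. For $a=\phi(r)/r+x$ with $x>0$, we then have $z_a-2a\ge y-2x$. Hence $\int_0^\infty(z_a-2a)_+\,da\ge y^2/4$. Taking the supremum over $r$, the integral is at least $U^2/4$. □

*Proof of Theorem 2.1.* By homogeneity, every $\delta\in\mathbf R^m$ satisfies

$$\langle\varepsilon,f_\delta\rangle_n\le2\Phi(\|f_\delta\|_n,I(\delta))+U\|f_\delta\|_n .$$

Apply this to each term in Lemma 5.1 to obtain

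$$\langle\varepsilon,h\rangle_n\le12\,\Omega(h)+3U\|h\|_n,\qquad h\in\mathcal H. \tag{12}$$

Let $T:=\{h\in\mathcal H:\|h\|_n\le r\}$ and $\ell_i(v):=\gamma(f_i^*+v,Y_i)-\gamma(f_i^*,Y_i)$. Put

$$Z:=\sup_{h\in T}\Big\{\frac1n\sum_i\big(\mathbf E\ell_i(h_i)-\ell_i(h_i)\big)-24\,\Omega(h)\Big\}.$$

Let $\ell'_i$ be independent copies of the $\ell_i$, and take $\varepsilon$ independent of both. Symmetrization, Theorem 5.2, (12) and Lemma 5.2 give

$$\begin{aligned}\mathbf EZ&\le\mathbf E\sup_T\Big\{\frac1n\sum_i\varepsilon_i(\ell_i'-\ell_i)(h_i)-24\,\Omega(h)\Big\}\\&\le2\,\mathbf E\sup_T\Big\{\frac1n\sum_i\varepsilon_i\ell_i(h_i)-12\,\Omega(h)\Big\}\\&\le2\,\mathbf E\sup_T\{\langle\varepsilon,h\rangle_n-12\,\Omega(h)\}\le6r\,\mathbf EU\le\frac{24r}{\sqrt n}.\end{aligned}$$

Since $|\ell_i(v)|\le|v|$, Theorem 5.1 applies to $Z$. Take $z=r\sqrt{8t/n}$. □

### 5.3. Proofs of the results in Section 3

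The following lemma takes the place of the decomposability of the $\ell_1$ norm.

**Lemma 5.3.** *For $h\in\mathcal H$ with $\|h\|_n\le r$,*

$$\Omega(f^*)+\tfrac12\Omega(h)-\Omega(f^*+h)\le\tfrac32\,\Phi\big(r,\ I(\theta^*)\wedge3\Gamma r\big).$$

*Proof.* Put $\Delta_u:=\mathcal K_u(f^*)+\frac12\mathcal K_u(h)-\mathcal K_u(f^*+h)$. It suffices to prove that

$$\Delta_u\le\tfrac32\min\{uI(\theta^*),\ 3u\Gamma r,\ r\}. \tag{13}$$

From $\mathcal K_u(f^*+h)\ge|\mathcal K_u(f^*)-\mathcal K_u(h)|$ we get

$$\Delta_u\le\tfrac32\min\{\mathcal K_u(f^*),\mathcal K_u(h)\}\le\tfrac32\min\{uI(\theta^*),r\}.$$

This proves (13) when $3u\Gamma\ge1$.

Suppose $3u\Gamma<1$, and let $\theta^*+\delta$ attain the minimum defining $\mathcal K_u(f^*+h)$. By the definition of $\Gamma$,

$$I(\theta^*+\delta)-I(\theta^*)-\tfrac12I(\delta)\ge\tfrac12I(\delta_{S^c})-\tfrac32I(\delta_S)\ge-\tfrac32\Gamma\|f_\delta\|_n .$$

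Since $\|f_\delta\|_n\le r+\|h-f_\delta\|_n$, it follows that

$$\begin{aligned}\mathcal K_u(f^*+h)&\ge uI(\theta^*)+\tfrac u2I(\delta)+\big(1-\tfrac32u\Gamma\big)\|h-f_\delta\|_n-\tfrac32u\Gamma r\\&\ge\mathcal K_u(f^*)+\tfrac12\mathcal K_u(h)-\tfrac32u\Gamma r .\end{aligned}$$

So (13) holds in this case too. □

*Proof of Theorem 3.1.* Work on the event of Theorem 2.1. Let $f=f^*+h\in\mathcal F$ have $\|h\|_n\le r$, and suppose that the criterion (6) is no larger at $f$ than at $f^*$. Then

$$\mathcal E(f)\le24\,\Omega(h)+\frac{(24+\sqrt{8t})r}{\sqrt n}+50\big(\Omega(f^*)-\Omega(f)\big).$$

By Lemma 5.3, this implies

$$\mathcal E(f)+\Omega(h)\le R. \tag{14}$$

We now use the convexity argument of [15]. If $\|\hat f-f^*\|_n\ge r$, let $f$ be the point at distance $r$ from $f^*$ on the segment from $f^*$ to $\hat f$. Both $\mathcal F$ and the criterion are convex, so (14) holds for this $f$. As both terms in (14) are non-negative, this contradicts (7). Hence $\|\hat f-f^*\|_n<r$, and (14) applies to $\hat f$ itself. □

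*Proof of Corollary 3.1.* We may assume $t>0$. The definitions of $r$ and $t$ give

$$R\le100\lambda_0r^sI_*^{1-s}=(r/2)^\kappa/\sigma^2 .$$

We verify (7). Let $f=f^*+h\in\mathcal F$, with $\|h\|_n=r$ and $\mathcal E(f)\le R$. Assumption M′ yields $\||h|\wedge M\|_n\le r/2$, and so $\|(|h|-M)_+\|_n\ge r/2$.

If $I(\theta)\le M$, then $\|f_\theta\|_\infty\le M$ by Assumption A, and therefore $\|h-f_\theta\|_n\ge r/2$. Thus $\mathcal K_u(h)\ge\min(uM,r/2)$ for all $u$, and

$$\Omega(h)\ge\Phi(r/2,M)=200\cdot2^{-s}\lambda_0r^sI_*^{1-s}>R .$$

This proves (7). □

### 5.4. Proofs of the results in Section 4

*Proof of Corollary 4.1.* Apply Corollary 3.1 with $\kappa=2$, with

$$I_*=I(\theta^*)\vee(6400\,C_0\tau/\sqrt n),\qquad M=200^2I_*,$$

and with $\sigma^2$ from (8). For $n\ge C$ we have $(r/I_*)^{3/2}=400\sigma^2\lambda_0/I_*\le1/8$. Hence $I_*/r\ge4$ and $t\ge\log4$. Finally $r\le Cn^{-1/3}(\tau^{2/3}I_*^{1/3}+I_*)$, which gives (9). □

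*Proof of Theorem 4.1.* Condition (10) limits how much noise can be fitted, net of the penalty. We will show that an accurate estimate of a row of narrow bumps can be turned into a function that exceeds this limit, merely by shrinking coefficients.

Let $\varepsilon_i$ be the sign of $\eta_i$. The $|\eta_i|$ are uniform on $[0,1]$ and independent of $\varepsilon$. For every $h$,

$$P_n(\gamma_{f^*}-\gamma_{f^*+h})=\langle\varepsilon,h\rangle_n-D_\tau(h),\qquad D_\tau(h):=\frac2n\sum_i(\varepsilon_ih_i-\tau|\eta_i|)_+\ge0. \tag{15}$$

If $h$ depends only on $\varepsilon$, integration gives

$$\mathbf E[D_\tau(h)\mid\varepsilon]\le\|h\|_n^2/\tau. \tag{16}$$

Define

$$Z(r):=\sup\{\langle\varepsilon,f_\theta\rangle_n-\mathrm{pen}(\theta):\ \|f_\theta\|_n\le r\}.$$

Then $0\le Z(r)\le r$, and the distribution of $Z(r)$ does not depend on $\theta^*$ or $\tau$. By Theorem 5.1 and Chebyshev's inequality,

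$$\mathbf P\big(|Z(r)-\mathbf EZ(r)|>6r/\sqrt n\big)\le1/9. \tag{17}$$

*Step 1: a consequence of (10).* Fix $0<r\le1$, and take $f^*=0$ and $\tau=r\sqrt n/(2K)$. Choose $\theta=\theta(\varepsilon)$ with $\|f_\theta\|_n\le r$ that attains $Z(r)$ up to $r/\sqrt n$.

By (10), (16) and Markov's inequality, with probability at least $1/2$ we have both $\|\tilde f\|_n\le r/2$ and $D_\tau(f_\theta)\le4r^2/\tau=8Kr/\sqrt n$. On this event, (15) and the optimality of $\tilde\theta$ give

$$\begin{aligned}Z(r/2)&\ge\langle\varepsilon,\tilde f\rangle_n-\mathrm{pen}(\tilde\theta)\ge\langle\varepsilon,f_\theta\rangle_n-D_\tau(f_\theta)-\mathrm{pen}(\theta)\\&\ge Z(r)-(1+8K)r/\sqrt n .\end{aligned}$$

The exceptional events in (17) for $r$ and $r/2$ have total probability at most $2/9<1/2$. Therefore

$$\mathbf EZ(r)\le\mathbf EZ(r/2)+18Kr/\sqrt n .$$

Iterating, and using $Z(2^{-j}r)\le2^{-j}r$, we find

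$$\mathbf EZ(r)\le36Kr/\sqrt n,\qquad0<r\le1. \tag{18}$$

*Step 2: the target.* Put

$$q:=\lceil(6000K)^2\rceil,\qquad L:=\lfloor n/q\rfloor,\qquad w:=\lfloor\sqrt{qn}/1000\rfloor,\qquad a:=\frac1{4q}.$$

For $c$ small enough, $K\le cn^{1/6}$ implies $400q^3\le n$. Then $L\ge n/(2q)$ and $\sqrt{qn}/2000\le w\le10^{-4}L$.

Split $\{1,\dots,qL\}$ into $q$ consecutive blocks of length $L$. Split each block, from left to right, into intervals $J_1,J_2,J_0,J_3,J_4$. The middle interval $J_0$ has $L-4w$ points, and the others have $w$ points each. Let $f^*=a$ on $J_1\cup J_4$ in every block, and $f^*=0$ elsewhere. Then $I(\theta^*)\le4qa=1$, and

$$\|f^*\|_n^2=\frac{2qwa^2}n\le\frac a{2000}\sqrt{\frac qn},\qquad\|f^*\|_n\le\frac a4 .$$

From now on $\tau=1$. Define $\rho>0$ by

$$\rho^2:=\frac q{6400}\cdot\frac{wa^2}{16n}.$$

Then $\rho\le\|f^*\|_n$ and $\rho^2\ge c/\sqrt{qn}$. It thus suffices to show that $\|\tilde f-f^*\|_n>\rho$ with probability at least $3/4$.

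*Step 3: an event of large probability.* For block $l$, consider the minimum of $\sum_{i\in J}\varepsilon_i$ over all intervals $J$ that contain $J_0$ and lie in the block. Let $W_l$ be its positive part. The $W_l$ are independent, and $\mathbf EW_l^2\le L$. Khintchine's inequality on $J_0$, and Doob's inequality on the two sides of $J_0$, give

$$\mathbf EW_l\ge\tfrac12\sqrt{(L-4w)/3}-4\sqrt{2w}\ge\sqrt L/5 .$$

Consider the four inequalities

$$\sum_lW_l\ge\frac{q\sqrt L}{10},\quad\sum_lW_l^2\le16qL,\quad D_1(-f^*)\le\frac a{120}\sqrt{\frac qn},\quad Z(a)\le\frac{42Ka}{\sqrt n}. \tag{19}$$

By the inequalities of Chebyshev and Markov, together with (16)–(18), they fail with probabilities at most $100/q$, $1/16$, $1/16$ and $1/9$. So they all hold with probability at least $3/4$.

*Step 4: shrinking the coefficients.* Assume (19) and $\|\tilde f-f^*\|_n\le\rho$. We derive a contradiction. Comparing the criterion at $\tilde\theta$ and at $0$ by means of (15), we obtain

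$$\langle\varepsilon,\tilde f\rangle_n-\mathrm{pen}(\tilde\theta)\ge-D_1(-f^*)\ge-\frac a{120}\sqrt{\frac qn}. \tag{20}$$

Call a block *resolved* if there are points $i_\nu\in J_\nu$, $\nu=1,\dots,4$, at which $|\tilde f-f^*|\le a/4$. An unresolved block contributes at least $wa^2/(16n)$ to $\|\tilde f-f^*\|_n^2$, so there are at most $q/6400$ of them. By the Cauchy–Schwarz inequality and (19), their $W_l$ sum to at most $q\sqrt L/20$. Hence

$$\sum_{l\text{ resolved}}W_l\ge q\sqrt L/20. \tag{21}$$

Take a resolved block with $W_l>0$. In it,

$$\sum_{i_1<k\le i_2}\tilde\theta_k\le-a/2,\qquad\sum_{i_3<k\le i_4}\tilde\theta_k\ge a/2 .$$

Move the negative coefficients in the first range towards zero by a total amount $a/2$, without changing their signs. Do the same with the positive coefficients in the second range.

This adds $(a/2)\chi$ to $\tilde f$, where $\chi$ vanishes outside the block, increases from $0$ to $1$, equals $1$ on $J_0$, and decreases to $0$. For $0<y<1$, the set $\{\chi>y\}$ is an interval in the block that contains $J_0$. Integrating over $y$ gives $\sum_i\varepsilon_i\chi_i\ge W_l$.

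Let $\theta'$ be the result of this operation on all such blocks. Monotonicity gives $\mathrm{pen}(\theta')\le\mathrm{pen}(\tilde\theta)$. Also $\|f_{\theta'}\|_n\le\|f^*\|_n+\rho+a/2\le a$. By (21) and $L\ge n/(2q)$,

$$\langle\varepsilon,f_{\theta'}-\tilde f\rangle_n\ge\frac{aq\sqrt L}{40n}\ge\frac a{60}\sqrt{\frac qn}.$$

Together with (20), this yields

$$Z(a)\ge\frac a{120}\sqrt{\frac qn}\ge\frac{50Ka}{\sqrt n},$$

which contradicts (19). □

*Proof of Proposition 4.1.* Put $\lambda:=1/(K\sqrt n)$, $I^*:=I(\theta^*)$ and $b:=(288C_0^2+28)K/\sqrt n$. For $c$ small enough, $b^2\le\lambda/32$. Define $r>0$ by

$$r^2:=2\big(8\tau\lambda I^*+64\lambda(I^*)^2+8\tau^2b^2\big).$$

Work on the event of Theorem 2.1, with majorant (3) and $t=\log4$. By (5), every $\delta$ with $\|f_\delta\|_n\le r$ satisfies

$$(P-P_n)(\gamma_{f^*+f_\delta}-\gamma_{f^*})\le24\lambda_0\sqrt{rI(\delta)}+\frac{28r}{\sqrt n}\le\frac\lambda2I(\delta)+br .$$

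Suppose $\|\tilde f-f^*\|_n\ge r$. By convexity, there is a $\delta$ with $\|f_\delta\|_n=r$ such that the criterion is no larger at $\theta^*+\delta$ than at $\theta^*$. For this $\delta$,

$$\mathcal E(f^*+f_\delta)+\frac\lambda2I(\delta)\le R':=2\lambda I^*+br .$$

In particular $\|f_\delta\|_\infty\le2R'/\lambda$. So (8) gives

$$r^2\le2\tau R'+4(R')^2/\lambda\le4\tau\lambda I^*+32\lambda(I^*)^2+4\tau^2b^2+r^2/2=3r^2/4 ,$$

which is impossible. Hence $\|\tilde f-f^*\|_n<r$. □

*Proof of Proposition 4.2.* The left side of (2) vanishes at $v=0$ together with its derivative, and its second derivative is twice the error density. This gives the stated $\sigma^2$.

Let $T:=\max_i|\eta_i|=|\eta_j|$. Since $\mathbf P(|\eta_1|>y)=(1+y)^{-1/2}$, we have $T\ge n^{3/2}$ with probability tending to one. Change $f^*$ at the single point $j$ to the value $Y_j$. The new coefficient vector has $\ell_1$ norm at most $1+2T$, and the empirical risk falls by $T/n$.

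The loss is 1-Lipschitz and the penalty is non-negative. Hence, on the event $T\ge n^{3/2}$ and for large $n$,

$$-\|\tilde f-f^*\|_n\le P_n(\gamma_{\tilde f}-\gamma_{f^*})\le-\frac Tn+\lambda_n^{4/3}(1+2T)^{2/3}\le-\frac T{2n}\le-\frac{\sqrt n}2 .$$

In the third inequality we used that the ratio of the penalty term to $T/n$ is $O\big((\log n)^{2/3}(n/T)^{1/3}\big)$, which tends to zero. □
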